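# On the Minimax Regret of Arbitrary Process Classes via Residual Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the minimax regret under logarithmic loss can be bounded from the distances between the experts' conditional distributions. We introduce a complexity measure, the *residual entropy*, and prove that it bounds the Shtarkov sum of every class of processes on every finite alphabet. Up to a single logarithmic factor, it equals the largest regret obtainable by contracting the class. Consequently, no bound that is monotone in the Hellinger, total variation or log-ratio geometry improves on it by more than this factor, on any class. No Donsker, growth or mixing condition is needed. For every context model with countably many states, including renewal processes, the bound is also tight for the class itself, up to logarithms and a constant dilation of the horizon. This answers a question of Jia, Polyanskiy and Rakhlin.

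## 1 Introduction

A forecaster observes symbols $y_1,\dots,y_n$ from a finite alphabet $\mathcal Y$. Before each symbol it announces a distribution $\widehat p_t$, and then pays $-\log\widehat p_t(y_t)$. It competes with a class $\mathcal Q$ of experts. An expert $\mathbf q$ specifies a distribution $q_t(\cdot\mid w)$ for every history $w\in\mathcal Y^{t-1}$, and hence a law on $\mathcal Y^n$. By Shtarkov's theorem [Sht87], the minimax regret is

$$\mathcal R_n(\mathcal Q)=\log\sum_{\mathbf y\in\mathcal Y^n}\sup_{\mathbf q\in\mathcal Q}\mathbf q(\mathbf y)=\max_{\mathbf p}\ \mathbb E_{\mathbf y\sim\mathbf p}\sup_{\mathbf q\in\mathcal Q}\log\frac{\mathbf q(\mathbf y)}{\mathbf p(\mathbf y)} .\tag{1}$$

The sum can rarely be evaluated. A long line of work therefore estimates it from the geometry of $\mathcal Q$. This paper concerns the general form of that problem, in which the experts depend arbitrarily on past outcomes.

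### 1.1 Towards an Optimal Entropy Bound

Opper and Haussler [OH99] and Cesa-Bianchi and Lugosi [CBL99] bounded (1) by entropy integrals for the distance between log-probabilities. Later work used sequential covers of the probabilities themselves [RS15, BFR20, LAR24]. Jia, Polyanskiy and Rakhlin [JPR25a] covered their square roots instead, and obtained a chaining bound for every class $\mathcal Q$.

The matching lower bounds in this literature need extra structure. Mourtada [Mou23] characterized the regret of Gaussian location models, whose coordinates are independent. The lower bounds of [JPR25a, JPR25b] concern prediction with side information, where the adversary chooses the contexts and can repeat them. In a class of processes the context is the history, which never repeats.

The upper bounds can also be far from the truth. Renewal processes have regret $\Theta(\sqrt n)$ [CS96], but their square-root and logarithmic entropies are linear in $n$ [JPR25a]. The authors of [JPR25a] trace this failure to the supremum over paths in the definitions, and ask for the correct notion of entropy.

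A full answer has two parts. The entropy should handle such examples, and there should be a reason why no further example will force another change of definition. The second part cannot be a two-sided estimate of (1) by distances alone: two classes can have identical distances at every history, and regrets $\Theta(1)$ and $\Theta(n)$ (Proposition 2). We prove instead that our entropy gives, on each class, essentially the smallest bound that the distances permit.

### 1.2 Summary of Main Results

Let $L=\log(n|\mathcal Y|)$. Section 2 defines the residual entropy $\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)$ at scale $\alpha$. Set

$$\Gamma_n(\mathcal Q)=\sup_{0<\alpha\le1}\alpha\,\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha).$$

**A two-sided theorem for every class.** The *hereditary regret* $\mathcal R^{\mathsf{her}}_n(\mathcal Q)\ge\mathcal R_n(\mathcal Q)$ is the largest regret obtained by passing all forecasts through a contraction at each history. We prove

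$$c\,\Gamma_n(\mathcal Q)\ \le\ \mathcal R_n^{\mathsf{her}}(\mathcal Q)\ \le\ CL\,\big(1+\Gamma_n(\mathcal Q)\big).$$

The constants are universal, and the factor $L$ cannot be removed. It follows that every valid regret bound that is monotone under nonexpansive maps is at least $c\,\Gamma_n(\mathcal Q)$.

**Tightness for all context models.** Suppose a deterministic machine computes a state from the past, and each state has its own unknown distribution for the next symbol. For every such machine,

$$\frac{\mathcal R_n}{CL}-1\ \le\ \Gamma_n\ \le\ CL\,(\mathcal R_{Cn}+\log n).$$

**New rates for renewal classes.** If the hazard functions have entropy $\varepsilon^{-\beta}$, the regret is $\tilde O(n^{\beta/(2\beta+2)})$. The exponent is optimal for every $\beta>0$. For nondecreasing hazards the regret is $\tilde\Theta(n^{1/4})$.

### 1.3 Notation

Throughout, $n\ge2$ and $|\mathcal Y|\ge2$. The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log n$. A *tree* assigns an object to every history of length less than $n$. When a path $\mathbf y$ is understood, $q_t(a)$ means $q_t(a\mid y_{<t})$, and similarly for other trees.

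The Hellinger distance is $h(p,r)=\|\sqrt p-\sqrt r\|_2$, so that $h^2(p,r)\le\mathrm{KL}(r\|p)$. The log-ratio distance is $\max_a|\log p(a)-\log r(a)|$, where equal entries contribute zero.

### 1.4 Organization

Section 2 states the upper bound and compares it with earlier ones. Section 3 contains the lower bounds and examples. Section 4 sketches the main arguments, and the appendices give complete proofs.

## 2 Upper Bound for the Shtarkov Sum through Residual Entropy

We compare two forecasts $x,x'\in[0,1]$ of an event relative to its true probability $\pi$:

$$d_\pi(x,x')=\left|\int_x^{x'}\frac{du}{\max(u,\pi)}\right| .$$

For $p\in\Delta(\mathcal Y)$, vectors $x,x'\in[0,1]^{\mathcal Y}$ and an outcome $y$, let

$$c^p_\alpha(x,x';y)=\sum_{a\in\mathcal Y}\big|\mathbb 1\{y=a\}-p(a)\big|\cdot\min\left\{1,\frac{d_{p(a)}(x(a),x'(a))^2}{\alpha^2}\right\}.$$

Each symbol is weighted by the size of its *residual* $\xi(a)=\mathbb 1\{y=a\}-p(a)$. A round whose outcome is certain under $p$ therefore costs nothing.

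**Definition 1 (residual entropy).** For a law $\mathbf p$ on $\mathcal Y^n$ and a $[0,1]^{\mathcal Y}$-valued tree $\mathbf v$, put $D^{\mathbf p}_\alpha(\mathbf q,\mathbf v;\mathbf y)=\sum_{t\le n}c^{p_t}_\alpha(q_t,v_t;y_t)$. Then

$$\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)=\sup_{\mathbf p}\ \inf_\mu\ \mathbb E_{\mathbf y\sim\mathbf p}\ \sup_{\mathbf q\in\mathcal Q}\Big[-\log\sum_{\mathbf v}\mu(\mathbf v)\exp\big(-D^{\mathbf p}_\alpha(\mathbf q,\mathbf v;\mathbf y)\big)\Big],$$

where $\mu$ ranges over finitely supported distributions on such trees.

In applications it suffices to take $\mu$ uniform on a finite set $\mathcal V$, which gives

$$\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\le\log|\mathcal V|+\sup_{\mathbf p}\mathbb E_{\mathbf y\sim\mathbf p}\sup_{\mathbf q\in\mathcal Q}\min_{\mathbf v\in\mathcal V}D^{\mathbf p}_\alpha(\mathbf q,\mathbf v;\mathbf y).\tag{2}$$

The supremum over $\mathbf p$ is usually handled by two facts:

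$$\sum_a|\xi(a)|\le2,\qquad\mathbb E_{y\sim p}|\xi(a)|=2p(a)(1-p(a)).\tag{3}$$

The entropy is nonincreasing in $\alpha$, and by (3) it is at most $2n$.

Our upper bound survives the following operations on the class.

**Definition 2 (contractions and hereditary regret).** A *contraction* is a map $\Phi:\Delta(\mathcal Y)\to\Delta(\mathcal Y)$ of the form

$$\Phi(q)(a)=\frac{\phi_a(q(a))}{Z(q)},\qquad Z(q)=\sum_b\phi_b(q(b))\ge1,$$

where each $\phi_a:[0,1]\to[0,\infty)$ is Lipschitz and $|\phi_a'(x)|\le\min\{1,\phi_a(x)/x\}$ almost everywhere. It is *strict* if this derivative bound holds with an extra factor $1/4$.

For a tree $\mathbf\Phi$ of contractions, $\mathbf\Phi\mathbf q$ is the expert with conditionals $\Phi_t(q_t)$. The hereditary regret is

$$\mathcal R^{\mathsf{her}}_n(\mathcal Q)=\sup_{\mathbf\Phi}\mathcal R_n(\mathbf\Phi\mathcal Q).$$

Thus $\phi_a$ increases neither differences of probabilities nor differences of their logarithms. Examples of contractions are the identity, mixing with a fixed distribution, and replacing all forecasts by a common one. The name is borrowed from hereditary discrepancy, which similarly admits a geometric approximation [MNT20].

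**Theorem 1.** For every class $\mathcal Q$,

$$\mathcal R_n(\mathcal Q)\le\mathcal R_n^{\mathsf{her}}(\mathcal Q)\le CL\big(1+\mathcal H_{\mathsf{res}}(\mathcal Q,1)\big)+C\int_0^1\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\,d\alpha .$$

In particular, $\mathcal R_n^{\mathsf{her}}(\mathcal Q)\le CL(1+\Gamma_n(\mathcal Q))$.

The proof is in Appendix B. To see that the factor $L$ is needed, take the experts that predict a fixed sequence with at most $k=\lfloor\sqrt n\rfloor$ symbols different from $0$. The single tree that always predicts $0$ gives $\Gamma_n\le2k$. The regret is at least $k\log(n(|\mathcal Y|-1)/k)\ge ckL$.

### 2.1 Comparison with Previous Results

Since $\max(u,\pi)$ is at least each of $\pi$, $\sqrt{u\pi}$ and $u$,

$$d_\pi(x,x')\le\min\left\{\frac{|x-x'|}{\pi},\ \frac{2|\sqrt x-\sqrt{x'}|}{\sqrt\pi},\ |\log x-\log x'|\right\}.\tag{4}$$

The residual entropy is therefore controlled by all three earlier kinds of cover.

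**Proposition 1.** Suppose that for every $\mathbf q\in\mathcal Q$ and every path, some $\mathbf v\in\mathcal V$ satisfies $|g(q_t(a))-g(v_t(a))|\le\varepsilon$ for all $t$ and $a$. Then

$$\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\le\log|\mathcal V|+\begin{cases}2n|\mathcal Y|\,\varepsilon/\alpha&\text{if }g(x)=x,\\ 8n|\mathcal Y|\,\varepsilon^2/\alpha^2&\text{if }g(x)=\sqrt x,\\ 2n\,\varepsilon^2/\alpha^2&\text{if }g(x)=\log x.\end{cases}$$

*Proof.* Insert (4) into (2) and apply (3). In the first case, also use $\min\{1,u^2\}\le|u|$. ∎

For a fixed alphabet and square-root entropy $\tilde O(\varepsilon^{-\beta})$, the second case gives

$$\alpha\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)=\tilde O\big(\min\{\alpha(n/\alpha^2)^{\beta/(\beta+2)},\ \alpha n\}\big).$$

Maximizing over $\alpha$ recovers both rates of [JPR25a]: $n^{\beta/(\beta+2)}$ for $\beta\le2$, and $n^{1-1/\beta}$ for $\beta>2$.

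Several ingredients of Definition 1 have precedents. Measures on trees are used in the fractional covers and sequential majorizing measures of [BDR21]. Truncated squared distances come from Talagrand's theory of Bernoulli processes [Tal21]. The closing discussion of [JPR25a] suggests discounting paths that are unlikely under $\mathbf p$.

## 3 Lower Bounds with Residual Entropy

### 3.1 Optimality for Every Class

We first show that distances alone cannot give a lower bound on $\mathcal R_n(\mathcal Q)$ that matches in general.

**Proposition 2.** There are two binary classes that differ only by exchanging the probabilities of $0$ and $1$ at every history, with regrets $n\log\frac43$ and $\log\frac43$.

*Proof.* Index the experts by $\mathbf z\in\{0,1\}^n$. Expert $\mathbf z$ gives probability $\theta$ to $z_t$ as long as the history agrees with $\mathbf z$, and is uniform after the first disagreement.

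For $\theta=2/3$, the best expert on $\mathbf y$ is $\mathbf z=\mathbf y$, with likelihood $(2/3)^n$. For $\theta=1/3$, the best expert disagrees at once, with likelihood $\frac43\cdot2^{-n}$. Now apply (1). ∎

A bound based on distances cannot tell these classes apart, so it must pay for the harder one. The next theorem identifies this price in general.

**Theorem 2.** For every class $\mathcal Q$,

$$\sup_{\mathbf\Phi\ \mathrm{strict}}\mathcal R_n(\mathbf\Phi\mathcal Q)\ \ge\ c\,\Gamma_n(\mathcal Q).$$

The proof is in Appendix C.

Call a functional $B$ on classes a *geometric regret bound* if it has two properties:

1. $\mathcal R_n(\mathcal Q)\le B(\mathcal Q)$ for every $\mathcal Q$.
2. $B(\mathbf\Psi\mathcal Q)\le B(\mathcal Q)$ whenever $\mathbf\Psi$ is a tree of maps $\Delta(\mathcal Y)\to\Delta(\mathcal Y)$ that are nonexpansive in the Hellinger, total variation and log-ratio distances simultaneously.

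Such maps send covers by experts to covers by experts. Hence the second property holds for any bound that increases with covering numbers in these three distances. The covers may use any $\ell_s$ norm over time, and any weighting of paths that does not depend on the class.

**Corollary 1.** Every geometric regret bound satisfies $B(\mathcal Q)\ge c\,\Gamma_n(\mathcal Q)$ for every class $\mathcal Q$. Thus the bound of Theorem 1 never exceeds $CL(1+B(\mathcal Q))$.

*Proof.* Strict contractions are nonexpansive in all three distances, by Lemma 2(i) in Appendix A. So $B(\mathcal Q)\ge B(\mathbf\Phi\mathcal Q)\ge\mathcal R_n(\mathbf\Phi\mathcal Q)$ for strict $\mathbf\Phi$, and Theorem 2 applies. ∎

The corollary does not cover bounds that use the location of the forecasts as well as their distances. Nor does it assert that $\mathcal R_n$ is always comparable to $\Gamma_n$. We next give a broad family for which it is.

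### 3.2 Tightness for Context Models

A *context model* consists of a countable state set $\mathcal S$, an initial state $s_1$, and an update rule $s_{t+1}=F(s_t,y_t)$. Its experts are $q_t=\theta(s_t)$, where $\theta:\mathcal S\to\Delta(\mathcal Y)$ is arbitrary. Markov chains, context trees, renewal and Markov renewal processes, and sources driven by counters or stacks are all of this form. Write $\mathcal R_n$ and $\Gamma_n$ for the two quantities at horizon $n$.

**Theorem 3.** There is a universal integer $C$ such that, for every context model,

$$\frac{\mathcal R_n}{CL}-1\le\Gamma_n\le CL\,(\mathcal R_{Cn}+\log n).$$

In particular, for a fixed alphabet and $\gamma>0$, we have $\mathcal R_n=\tilde\Theta(n^\gamma)$ if and only if $\Gamma_n=\tilde\Theta(n^\gamma)$. No recurrence or mixing is assumed. The proof is in Appendix D.

### 3.3 Examples: Renewal Classes

Let $\mathcal Y=\{0,1\}$ and $y_0=1$. The *age* at time $t$ is $t-\max\{s<t:y_s=1\}$. A hazard function $\eta\in[0,1]^n$ defines the renewal process that emits $1$ with probability $\eta(j)$ at age $j$.

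For a set $\mathcal F$ of hazard functions, let $\mathcal Q_{\mathcal F}$ be the corresponding class. Let $\mathcal E(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal F$ in the supremum distance between the logits $\log\frac{\eta}{1-\eta}$. Equal hazards are at distance zero.

**Theorem 4.**

(a) For all renewal processes, $\mathcal R^{\mathsf{her}}_n=O(\sqrt n\log^2n)$.

(b) Let $\beta>0$. If $\mathcal E(\varepsilon)\le A\varepsilon^{-\beta}$ for all $\varepsilon\le1$, then

$$\mathcal R_n(\mathcal Q_{\mathcal F})\le C_\beta\,(A+\log n)(\log n)\,n^{\beta/(2\beta+2)}.$$

For every large $n$, some class with $A=1$ has regret at least $c_\beta\,n^{\beta/(2\beta+2)}$.

(c) For all nondecreasing hazard functions, $\mathcal R_n=\tilde\Theta(n^{1/4})$.

The proof is in Appendix E. The square-root entropy bound gives order $n$ in (a) and $n^{1/3}$ in (c). Unlike the rates in Section 2.1, the exponent in (b) has no transition at $\beta=2$.

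## 4 Proof Sketch of Theorems 1 and 2

**Linearization.** We draw a coarse approximation of the best expert and condition on it. Relative to the resulting conditional law, the regret is at most a sum of residuals multiplied by functions that are 1-Lipschitz for $d_\pi$. The function $\zeta$ used for this is a variant of the one in [JPR25a].

**Chaining.** We draw finer approximations and clip the increments between scales. Each increment costs the information carried by its two endpoints. This combines the truncation idea of bracketing arguments [Oss87] with chaining by mutual information [AAV18].

**One construction for both the adversary and the cover.** For the lower bound, fix a joint law of the expert and the path. In each round we release random signs, biased by the deviation of the expert's forecast from its current posterior center. The center is chosen so that the signs are uniform given the public history.

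The signs then serve two purposes. They select contractions under which the expert gains a multiple of the local approximation cost. They also index trees of posterior centers, which form a cover whose description length is bounded by the same cost. No history has to be repeated.

Noisy observations of a random index also underlie the recent Bayesian proofs of the majorizing measure and Bernoulli theorems [Zad26, LZ26], where the coordinates are fixed in advance. Here the signs reveal information about the future of the path. Lemma 1 controls this effect.

## Appendix A. One-Round Lemmas

We repeatedly use the Gibbs variational formula

$$-\log\mathbb E_\mu\exp(-g)=\min_\nu\{\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu g\}.\tag{5}$$

**Lemma 1 (change of reference).** For $p,r\in\Delta(\mathcal Y)$ there is a function $b:\mathcal Y\to[0,\infty)$ with $\mathbb E_r b\le45\,\mathrm{KL}(r\|p)$ such that, for all $x,x',y,\alpha$,

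$$c^p_\alpha(x,x';y)\le64\,c^r_\alpha(x,x';y)+b(y),\qquad c^r_\alpha(x,x';y)\le64\,c^p_\alpha(x,x';y)+b(y).$$

*Proof.* Call $a$ stable if $p(a)$ and $r(a)$ are within a factor $4$ of each other, and so are $1-p(a)$ and $1-r(a)$. For a stable symbol, the two residual weights are within a factor $4$, and so are $d_{p(a)}$ and $d_{r(a)}$. Both inequalities therefore hold with

$$b(y)=\sum_{a\text{ unstable}}\big(|\mathbb 1\{y=a\}-p(a)|+|\mathbb 1\{y=a\}-r(a)|\big).$$

Under $r$, the term for $a$ has mean at most $3\min\{p(a)+r(a),\,2-p(a)-r(a)\}$.

If $u,u'\ge0$ are not within a factor $4$, then $u+u'\le5(\sqrt u-\sqrt{u'})^2$. So the symbols that violate the first stability condition contribute at most $15h^2(p,r)$ in total.

A symbol that violates the second condition has probability above $3/4$ under $p$ or under $r$, so there are at most two such symbols. By the triangle inequality, $|\sqrt{1-p(a)}-\sqrt{1-r(a)}|\le h(p,r)$. Each of them therefore contributes at most $15h^2(p,r)$. ∎

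**Lemma 2 (properties of contractions).** Let $\Phi$ be a contraction.

(i) If $\Phi$ is strict, it is nonexpansive in the Hellinger, total variation and log-ratio distances.

(ii) For every $r\in\Delta(\mathcal Y)$ there are functions $G_a$, $a\in\operatorname{supp}r$, with $|G_a(x)-G_a(x')|\le d_{r(a)}(x,x')$, such that for all $q$ and all $y\in\operatorname{supp}r$,

$$\log\frac{\Phi(q)(y)}{r(y)}\le\sum_{a\in\operatorname{supp}r}\big(\mathbb 1\{y=a\}-r(a)\big)\,G_a(q(a)).$$

*Proof.* (i) Write $\phi(q)=(\phi_a(q(a)))_a$. The derivative bound implies $|\phi_a'|\le\sqrt{\phi_a/x}$, and hence $\|\sqrt{\phi(q)}-\sqrt{\phi(q')}\|_2\le h(q,q')$. Since $Z\ge1$, the vector $\sqrt{\Phi(q)}$ is the Euclidean projection of $\sqrt{\phi(q)}$ onto the unit ball. This projection is nonexpansive.

Before normalization, the other two distances shrink by a factor $4$. Normalization at most doubles each of them.

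(ii) Let $\zeta(u)=u-1$ for $u\le1$ and $\zeta(u)=\log u$ for $u\ge1$. This function is increasing and concave, and $\zeta\ge\log$. Put $G_a(x)=\zeta(\phi_a(x)/r(a))$. Almost everywhere,

$$|G_a'(x)|=\frac{|\phi_a'(x)|}{\max(r(a),\phi_a(x))}\le\frac1{\max(r(a),x)}.$$

We have $\log(\phi_y(q(y))/r(y))\le G_y(q(y))$. Jensen's inequality gives $\sum_ar(a)G_a(q(a))\le\zeta(Z(q))=\log Z(q)$. Combining the two proves the claim. ∎

## Appendix B. Proof of Theorem 1

Fix a tree $\mathbf\Phi$ of contractions, and let $\mathbf p$ attain the maximum in (1) for $\mathbf\Phi\mathcal Q$. Draw $\mathbf y\sim\mathbf p$. Choose $\mathbf q\in\mathcal Q$ as a function of $\mathbf y$ so that

$$\mathcal R_n(\mathbf\Phi\mathcal Q)\le1+\mathbb E\log\frac{(\mathbf\Phi\mathbf q)(\mathbf y)}{\mathbf p(\mathbf y)}.$$

Put $\alpha_k=2^{-k}$, $K=\lceil\log_2n\rceil$ and $H_k=1+\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha_k)$.

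By Definition 1 and (5), the following holds for every law $\mathbf r$ of $\mathbf y$ and every $k$. There are a prior $\mu_k$ and a random tree $\mathbf v^k$, with conditional law $\nu_k$ given $\mathbf y$, such that

$$\mathbb E\,\mathrm{KL}(\nu_k\|\mu_k)+\mathbb E\,D^{\mathbf r}_{\alpha_k}(\mathbf q,\mathbf v^k;\mathbf y)\le H_k.\tag{6}$$

### B.1 Conditioning on the Coarsest Scale

Apply (6) with $k=0$ and the law $\mathbf p$, obtaining $\mathbf v^0$. From now on, $\mathbf r$ denotes the conditional law of $\mathbf y$ given $\mathbf v^0$. By the chain rule,

$$\mathbb E\log\frac{\mathbf r(\mathbf y)}{\mathbf p(\mathbf y)}=\mathbb E\sum_t\mathrm{KL}(r_t\|p_t)=I(\mathbf v^0;\mathbf y)\le\mathbb E\,\mathrm{KL}(\nu_0\|\mu_0).$$

Together with Lemma 1 and (6), this gives

$$\mathcal R_n(\mathbf\Phi\mathcal Q)\le1+H_0+\mathbb E\log\frac{(\mathbf\Phi\mathbf q)(\mathbf y)}{\mathbf r(\mathbf y)},\qquad\mathbb E\,D_1^{\mathbf r}(\mathbf q,\mathbf v^0;\mathbf y)\le64H_0.\tag{7}$$

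Conditionally on $\mathbf v^0$, apply (6) with the law $\mathbf r$ for $k=1,\dots,K$. Draw $\mathbf v^1,\dots,\mathbf v^K$ independently given $(\mathbf v^0,\mathbf y)$.

Let $G_{t,a}$ be the functions given by Lemma 2(ii) for $\Phi_t$ and $r_t$. For each pair $(t,a)$ with $r_t(a)>0$, write, suppressing $(t,a)$,

$$\xi=\mathbb 1\{y_t=a\}-r_t(a),\qquad z=G_{t,a}(q_t(a)),\qquad z_k=G_{t,a}(v^k_t(a)),$$

$$e_k=d_{r_t(a)}(q_t(a),v_t^k(a)),\qquad m_k=\min\{1,e_k^2/\alpha_k^2\}.$$

Then $|z-z_k|\le e_k$, and $D_k:=\sum_{t,a}|\xi|m_k$ equals $D^{\mathbf r}_{\alpha_k}(\mathbf q,\mathbf v^k;\mathbf y)$.

Given $\mathbf v^0$, the coefficients $z_0$ are predictable, so $\mathbb E\sum_{t,a}\xi z_0=0$. Lemma 2(ii) now yields

$$\mathbb E\log\frac{(\mathbf\Phi\mathbf q)(\mathbf y)}{\mathbf r(\mathbf y)}\le\mathbb E\sum_{t,a}\xi\,(z-z_0).\tag{8}$$

### B.2 Chaining

Let $\delta_k$ be $z_k-z_{k-1}$ clipped to $[-3\alpha_k,3\alpha_k]$. Define the remainder $\rho$ by $z-z_0=\sum_{k=1}^K\delta_k+\rho$.

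**The increments.** We have $\delta_k^2\le9\alpha_k^2(m_k+m_{k-1})$. This is immediate if $m_k$ or $m_{k-1}$ equals $1$. Otherwise it follows from $|\delta_k|\le e_k+e_{k-1}$.

Put $f=\delta_k/(12\alpha_k)$, $X_t=\sum_a\xi f$ and $S_t=\sum_a|\xi|f^2$. By (3), $|X_t|\le1/2$ and $X_t^2\le2S_t$. Therefore

$$\exp(X_t-2S_t)\le\exp(X_t-X_t^2)\le1+X_t.$$

For fixed trees, $X_t$ is a martingale difference under $\mathbf r$. So $\exp\sum_t(X_t-2S_t)$ has mean at most $1$ under the product law $\mu_{k-1}\otimes\mu_k\otimes\mathbf r$. For $k=1$, the first factor is taken to be the point mass at $\mathbf v^0$.

Apply (5) to compare this product law with the actual law given $\mathbf v^0$. By conditional independence and (6), the divergence has mean at most $H_{k-1}+H_k$. Also $2\sum_tS_t\le(D_k+D_{k-1})/8$. Using (6) and (7),

$$\mathbb E\sum_{t,a}\xi\,\delta_k\le12\alpha_k\Big(H_{k-1}+H_k+\tfrac18\mathbb E(D_k+D_{k-1})\Big)\le C\alpha_k(H_{k-1}+H_k).\tag{9}$$

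**The remainder.** There are three cases.

- If $e_k\le\alpha_k$ for all $k$, nothing is clipped and $|\rho|\le\alpha_K$.
- If the first index with $e_j>\alpha_j$ is some $j\ge1$, then $m_j=1$ and $\rho=z-z_{j-1}-\sum_{k\ge j}\delta_k$. Hence $|\rho|\le8\alpha_j$.
- If $e_0>1$, then $m_0=1$ and $|\rho|\le e_0+3\le4+\log(1/r_t(a))$.

In the third case, consider first the pairs with $r_t(a)<(n|\mathcal Y|)^{-2}$. By (3) and the inequality $2u(4+\log(1/u))\le8\sqrt u$ on $(0,1]$, they contribute at most $8$ to $\mathbb E\sum_{t,a}|\xi||\rho|$. For the other pairs, $|\rho|\le4+2L$. Thus

$$\mathbb E\sum_{t,a}|\xi||\rho|\le2n\alpha_K+8\sum_{j=1}^K\alpha_j\,\mathbb ED_j+(4+2L)\,\mathbb ED_0+8.\tag{10}$$

Combining (6)–(10) gives $\mathcal R_n(\mathbf\Phi\mathcal Q)\le CLH_0+C\sum_{k\ge1}\alpha_kH_k$. Since the entropy is nonincreasing, the last sum is at most $1+2\int_0^1\mathcal H_{\mathsf{res}}\,d\alpha$. This proves the first bound.

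For the second, $\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\le\min\{2n,\Gamma_n/\alpha\}$, so the integral is at most $2+\Gamma_n\log n$. ∎

## Appendix C. Proof of Theorem 2

Fix $\alpha\in(0,1]$. We write $\mathsf u$ for the uniform law on any finite array of signs.

### C.1 One Round

**Lemma 3.** Let $(Q,Y)$ be a finitely supported random element of $\Delta(\mathcal Y)\times\mathcal Y$, with $Y\sim r$. There exist a vector $v\in[0,1]^{\mathcal Y}$, a kernel generating $\sigma\in\{\pm1\}^{\mathcal Y}$ from $(Q,Y)$, and strict contractions $\Phi^\sigma$ with the following properties. Put $\bar c=\mathbb E\,c^r_\alpha(Q,v;Y)$, and let $r^\sigma$ be the law of $Y$ given $\sigma$. Then:

1. $\sigma$ is uniformly distributed.
2. $\mathbb E\,\mathrm{KL}(P_{\sigma\mid Q,Y}\|\mathsf u)\le2\bar c$.
3. $\mathbb E\log\big(\Phi^\sigma(Q)(Y)/r^\sigma(Y)\big)\ge\alpha\bar c/144$.

*Proof.* **The center.** Symbols with $r(a)\in\{0,1\}$ have zero residual almost surely; set $v(a)=0$ for them. For the other symbols, let

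$$(E_a,\epsilon_a)=\begin{cases}(\{Y=a\},\,+1)&\text{if }r(a)\le1/2,\\(\{Y\ne a\},\,-1)&\text{if }r(a)>1/2.\end{cases}$$

With $\pi_a=\mathbb P(E_a)\le1/2$, the residual is $\xi(a)=\epsilon_a(\mathbb 1_{E_a}-\pi_a)$. Let $u_a(x)$ be

$$\frac1\alpha\int_{v(a)}^x\frac{du}{\max(u,r(a))}\quad\text{clipped to }[-1,1],$$

and put $U_a=u_a(Q(a))$. The mean $\mathbb E[U_a\mid E_a]$ is continuous in $v(a)$. It is nonnegative at $v(a)=0$ and nonpositive at $v(a)=1$. Choose $v(a)$ so that it vanishes.

We have $\bar c=\sum_a\mathbb E|\xi(a)|U_a^2$. One of the sets $\{a:0<r(a)\le1/2\}$ and $\{a:1/2<r(a)<1\}$ carries at least half of this sum. Call that set $A$ and its share $\bar c_A$. In both cases the events $E_a$, $a\in A$, are disjoint.

**The signs.** Given $(Q,Y)$, draw $\sigma$ with density

$$1+\sum_{a\in A}\sigma_aU_a\mathbb 1_{E_a}$$

with respect to $\mathsf u$. This density averages to $1$ conditionally on each $E_a$, $a\in A$, and equals $1$ outside their union. So $\sigma$ is uniform, and $r^\sigma(a)=r(a)$ for $a\in A$.

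The divergence in property 2 is at most the $\chi^2$-divergence, which is

$$\sum_{a\in A}U_a^2\mathbb 1_{E_a}\le2\sum_{a\in A}|\xi(a)|U_a^2.$$

This proves properties 1 and 2.

**The contractions.** Put $f_a=0$ for $a\notin A$, and

$$f_a(x)=\frac{\alpha\epsilon_a}{18}\Big(\sigma_au_a(x)-\frac{u_a(x)^2}2\Big)\quad\text{for }a\in A.$$

Let $\phi_a(x)=2r^\sigma(a)\exp f_a(x)$. For $a\in A$,

$$|f_a|\le\frac{\alpha|u_a|}{12},\qquad|f_a'(x)|\le\frac1{9\max(x,r(a))}.$$

It follows that $Z\ge2\exp(-1/12)>1$ and $|\phi_a'|\le\frac14\min\{1,\phi_a/x\}$. So these functions define a strict contraction $\Phi^\sigma$.

**The gain.** Write $F_a=f_a(Q(a))$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, and $r^\sigma=r$ on $A$,

$$\log\frac{\Phi^\sigma(Q)(Y)}{r^\sigma(Y)}=F_Y-\log\sum_ar^\sigma(a)\exp F_a\ \ge\ \sum_{a\in A}\xi(a)F_a-\operatorname{Var}_{r^\sigma}(F).$$

Writing the variance as a sum over pairs of distinct symbols gives

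$$\operatorname{Var}_{r^\sigma}(F)\le2\sum_{a\in A}r(a)(1-r(a))F_a^2\le\frac{\alpha^2}{72}\sum_{a\in A}|\xi(a)|U_a^2.$$

For the linear term, use $\mathbb E[\sigma_a\mid Q,Y]=U_a\mathbb 1_{E_a}$:

$$\mathbb E\,\xi(a)F_a=\frac\alpha{18}\,\mathbb E\Big[(\mathbb 1_{E_a}-\pi_a)\big(\mathbb 1_{E_a}-\tfrac12\big)U_a^2\Big]=\frac\alpha{36}\,\mathbb E|\xi(a)|U_a^2.$$

The expected gain is therefore at least $\alpha\bar c_A/72\ge\alpha\bar c/144$. ∎

### C.2 All Rounds

Let $R$ be the supremum in Theorem 2. Fix a law $\mathbf p$, and a finitely supported law $P$ of $(\mathbf q,\mathbf y)\in\mathcal Q\times\mathcal Y^n$ under which $\mathbf y\sim\mathbf p$.

Generate $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ recursively. At time $t$, apply Lemma 3 to the conditional law of $(q_t,y_t)$ given $(y_{<t},\sigma_{<t})$, and draw $\sigma_t$ from the resulting kernel.

The lemma provides $r_t$ and $v_t$ as functions of $(y_{<t},\sigma_{<t})$. It provides $r_t^{\sigma}$ and $\Phi_t^{\sigma}$ as functions of $(y_{<t},\sigma_{\le t})$. At histories of probability zero, use uniform distributions and the constant uniform contraction. Each fixed $\boldsymbol\sigma$ then determines trees $\mathbf v^{\boldsymbol\sigma}$, $\mathbf r^{\boldsymbol\sigma}$ and $\mathbf\Phi^{\boldsymbol\sigma}$. Put

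$$\mathcal C=\mathbb E\sum_tc_\alpha^{r_t}(q_t,v_t;y_t).$$

**The signs give an adversary.** By property 1, $\sigma_t$ is uniform given $(y_{<t},\sigma_{<t})$. So the joint law of $(\boldsymbol\sigma,\mathbf y)$ is $\mathsf u(\boldsymbol\sigma)\,\mathbf r^{\boldsymbol\sigma}(\mathbf y)$. In particular, $\mathbf y\sim\mathbf r^{\boldsymbol\sigma}$ given $\boldsymbol\sigma$. By (1) and property 3,

$$R\ge\mathbb E\log\frac{(\mathbf\Phi^{\boldsymbol\sigma}\mathbf q)(\mathbf y)}{\mathbf r^{\boldsymbol\sigma}(\mathbf y)}\ge\frac{\alpha\,\mathcal C}{144}.\tag{11}$$

**The signs give a cover.** By the chain rule and property 2, $\mathbb E\,\mathrm{KL}(P_{\boldsymbol\sigma\mid\mathbf q,\mathbf y}\|\mathsf u)\le2\mathcal C$. Consequently

$$\mathbb E\sum_t\mathrm{KL}(r_t\|p_t)=\sum_tI(y_t;\sigma_{<t}\mid y_{<t})\le I(\mathbf y;\boldsymbol\sigma)\le2\mathcal C.$$

Lemma 1 then gives $\mathbb E\,D_\alpha^{\mathbf p}(\mathbf q,\mathbf v^{\boldsymbol\sigma};\mathbf y)\le154\,\mathcal C$.

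Let $\mu$ be the law of $\mathbf v^{\boldsymbol\sigma}$ under $\mathsf u$. Apply (5) on the space of signs, with $\nu=P_{\boldsymbol\sigma\mid\mathbf q,\mathbf y}$, and then use (11):

$$J(\mu,P):=\mathbb E_P\Big[-\log\sum_{\mathbf v}\mu(\mathbf v)\exp\big(-D^{\mathbf p}_\alpha(\mathbf q,\mathbf v;\mathbf y)\big)\Big]\le156\,\mathcal C\le\frac{156\cdot144\,R}{\alpha}.\tag{12}$$

**Removing the dependence of $\mu$ on $P$.** On the support of $\mathbf p$, only symbols with $p_t(a)>0$ have nonzero residual. Hence $D^{\mathbf p}_\alpha$ is Lipschitz in $\mathbf v$, uniformly in $\mathbf q$ and $\mathbf y$. Given $\varepsilon>0$, we can therefore round all trees to one finite grid $\mathcal V$, independent of $P$, and increase $J$ by at most $\varepsilon$.

The function $J$ is continuous and convex in $\mu$ on the compact simplex $\Delta(\mathcal V)$. It is affine in $P$, which ranges over a convex set. Under these conditions the minimax theorem [Fan53] gives $\min_\mu\sup_PJ=\sup_P\min_\mu J$.

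Finally, $\sup_PJ(\mu,P)$ is exactly the expected supremum in Definition 1. Letting $\varepsilon\to0$ and taking the supremum over $\mathbf p$, we obtain from (12) that $\alpha\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\le156\cdot144\,R$. ∎

## Appendix D. Proof of Theorem 3

The first inequality is Theorem 1. We prove the second.

The *footprint* of a path is the set of pairs $\{(s_t,y_t):t\le n\}$. A state is *branching* if it occurs in at least two of these pairs. The *excess* $\kappa$ of the path is the number of pairs in its footprint minus the number of states that occur in them. At most $2\kappa$ pairs involve branching states.

Let $g_n$ be the number of distinct footprints of paths of length $n$, and let $\kappa_n$ be the largest excess. The theorem follows from three estimates, in which $C_0$ is a universal integer:

$$\Gamma_n\le C\big(\log g_n+(\kappa_n+1)L\big),\tag{13}$$

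$$\log g_n\le\mathcal R_n+(2\kappa_n+1)\log(3n),\tag{14}$$

$$\kappa_n\le\mathcal R_{C_0n}+\log(C_0n).\tag{15}$$

We also use that $\mathcal R_n$ is nondecreasing in $n$, which is immediate from (1).

### D.1 Proof of (13)

For each footprint, consider the trees $v_t(a)=\widehat\theta(s_t,a)$ of the following form. On the footprint's pairs with a branching state, $\widehat\theta$ takes values in a grid of spacing $\alpha/(n|\mathcal Y|)$. Elsewhere it is zero. In total this gives a set $\mathcal V$ of at most $g_n(2n|\mathcal Y|/\alpha)^{2\kappa_n}$ trees.

Let $\mathbf y\sim\mathbf p$, and let $\mathbf r$ be the conditional law of $\mathbf y$ given its footprint. Under $\mathbf r$, the residual at $(t,a)$ vanishes unless $(s_t,a)$ lies in the footprint and $s_t$ is branching. By (3) and (4), $\mathbb E\sup_{\mathbf q}\min_{\mathbf v}D^{\mathbf r}_\alpha\le2$.

Moreover, $\mathbb E\sum_t\mathrm{KL}(r_t\|p_t)\le\log g_n$. Lemma 1 and (2) give

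$$\mathcal H_{\mathsf{res}}(\mathcal Q,\alpha)\le46\log g_n+2\kappa_n\log(2n|\mathcal Y|/\alpha)+128.$$

Multiplying by $\alpha$ proves (13).

### D.2 The Graph of a Path, and the Proof of (14)

Take a path with excess $\kappa\ge1$. Cut it just before each round in which the state is branching. This gives a possibly empty initial piece, followed by pieces that begin at branching states. Each of the latter, except the last, is determined by its first pair $(s,a)$.

Form a directed multigraph whose vertices are the branching states, a set we call $V$, together with a sink. The distinct nonfinal pieces are edges between branching states. The last piece is one further edge, leading to the sink. The edge set $E$ satisfies $|V|+\kappa\le|E|\le2\kappa+1$.

The *source* is the first branching state visited. Every walk from the source to the sink, preceded by the initial piece, spells a word. Distinct walks spell distinct words.

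Let $M=(M_e)$ be the edge counts of such a walk, with all $M_e\ge1$, and let $M_s$ be the total count leaving $s$. An *arborescence* is a spanning tree with all edges directed towards a root. Let $\tau(M)$ be the sum of $\prod_{e\in T}M_e$ over arborescences $T$ rooted at the sink. By the BEST theorem [AB51], the number of walks with counts $M$ is

$$\tau(M)\,\frac{\prod_{s\in V}(M_s-1)!}{\prod_{e\in E}M_e!}.$$

Formulas of this kind are the basis of the theory of Markov types [JS04].

Choose $\theta$ according to the empirical frequencies. Each of these words then has probability at least $\prod_e(M_e/M_{s(e)})^{M_e}$, where $s(e)$ is the tail of $e$. Since $\sqrt m\le m!\exp(m)/m^m\le3\sqrt m$, the sum $W(M)$ of their maximal likelihoods satisfies

$$W(M)\ge\tau(M)\prod_{s\in V}M_s^{-1/2}\prod_{e\in E}(9M_e)^{-1/2}.\tag{16}$$

For the counts of the original path, all these words have length $n$ and the same footprint. In this case (16) gives $W(M)\ge(3n)^{-(2\kappa+1)}$. A path with $\kappa=0$ has maximal likelihood $1$. Summing over footprints in (1) proves (14).

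### D.3 Two Estimates for Circulations

A *circulation* assigns numbers to the edges of a directed graph so that inflow equals outflow at every vertex. Part (i) below is a counting form of Siegel's lemma. Part (ii) uses the Ostrowski–Taussky determinant inequality, whose short proof we include.

**Lemma 4.** Consider a strongly connected multigraph with $m$ edges and positive integer weights $w_e$. Let $T^*$ be the largest value of $\prod_{e\in T}w_e$ over undirected spanning trees $T$.

(i) At least $2^{-m}\prod_ew_e/T^*$ integer circulations $\Delta$ satisfy $|\Delta_e|<w_e$ for all $e$.

(ii) For every circulation $N'\ge w$ and every root, the sum of $\prod_{e\in T}N'_e$ over arborescences $T$ is at least $2^{-m}T^*$.

*Proof.* With one vertex, $T^*=1$ and both claims are clear. Otherwise let $B$ be the incidence matrix with the row of the root deleted. It has at most $m$ rows. The matrix-tree theorem states that

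$$\det(B\operatorname{diag}(x)B^\top)=\sum_T\prod_{e\in T}x_e.$$

(i) Let the $X_e$ be independent and uniform on $\{1,\dots,w_e\}$. Fix a spanning tree. Obtain $X'$ from $X$ by adding independent uniform $[0,1)$ variables on the edges of this tree.

The corresponding columns of $B$ form a basis of the integer lattice. So the entropy of $BX$ equals the differential entropy of $BX'$. Since $\operatorname{Var}X'_e\le w_e^2/12$, the Gaussian maximum-entropy bound gives

$$\exp H(BX)\le2^{m/2}\det\big(B\operatorname{diag}(w_e^2)B^\top\big)^{1/2}\le2^mT^*.$$

Hence some value of $BX$ has at least $2^{-m}\prod_ew_e/T^*$ preimages. Subtracting one of these preimages from all of them gives the required circulations.

(ii) By the directed matrix-tree theorem, the sum equals the determinant of the reduced directed Laplacian. Because $N'$ is a circulation, this matrix is $S+K$, where $S=\frac12B\operatorname{diag}(N')B^\top$ is positive definite and $K$ is skew-symmetric.

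The eigenvalues of $S^{-1/2}KS^{-1/2}$ are zero or come in imaginary conjugate pairs. Therefore $\det(S+K)\ge\det S\ge2^{-m}T^*$. ∎

### D.4 Proof of (15)

Assume $\kappa_n\ge1$, and take the graph of a path with excess $\kappa_n$. It is traced by a single walk. So the strongly connected components in $V$ are visited in order, and each is left by exactly one edge, its *bridge*.

Suppose component $i$ has $j_i$ vertices and $m_i$ internal edges, and put $k_i=m_i-j_i+1$. Every vertex has at least two outgoing edges, so $m_i+1\ge2j_i$. It follows that

$$k_i\ge1,\qquad j_i\le m_i\le2k_i,\qquad\sum_ik_i=|E|-|V|\ge\kappa_n.$$

In each component, take the original counts and add a simple path from the exit vertex back to the entry vertex. This gives a positive integer circulation $N$ on the internal edges, bounded by twice the original counts.

Fix an integer $\ell\ge1$, to be chosen below. Separately in each component, make two choices:

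- Choose $\lambda\in\{3^{\ell+1},\dots,3^{2\ell}\}$ and put $w_e=\lambda N_e$.
- Choose $\Delta$ as in Lemma 4(i) and put $N'=2w+\Delta$.

Then $w_e<N'_e<3w_e$, so different choices give different circulations $N'$.

Add to these circulations one fixed simple path from the source to the sink. The result $M$ is positive on all edges and is the count vector of a walk from the source to the sink. Its words have length at most $C_0n$, where $C_0=7\cdot9^\ell$.

We bound (16) one component at a time, using four observations:

- Arborescences rooted at the exit vertices, joined by the bridges, form an arborescence rooted at the sink. So Lemma 4(ii) bounds $\tau(M)$ from below by a product over components.
- Each bridge has $M_e=1$.
- Each internal edge has $M_e\le3w_e$.
- If $s$ has $\deg s$ internal outgoing edges, of largest weight $w_s^{\max}$, then $M_s\le3(\deg s)\,w_s^{\max}$. Within component $i$, $\prod_s\deg s\le2^{m_i}$.

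Now sum over $\Delta$ using Lemma 4(i). The factors $T^*$ cancel. For a given $\lambda$, component $i$ contributes a factor of at least

$$160^{-m_i}\left(\frac{\prod_ew_e}{\prod_sw_s^{\max}}\right)^{1/2}\ge160^{-2k_i}\lambda^{(k_i-1)/2}.$$

There are $\ell$ values of $\lambda$, and each has $\sqrt\lambda\ge\ell$. Summing over them gives a factor of at least $(\ell/160^2)^{k_i}$. With $\ell=3\cdot160^2$, we conclude that

$$\exp(\kappa_n)\le\sum_MW(M)\le\sum_{n'\le C_0n}\exp(\mathcal R_{n'})\le C_0n\exp(\mathcal R_{C_0n}).$$

This proves (15), and with it Theorem 3. ∎

## Appendix E. Proof of Theorem 4

**Upper bounds.** Fix an integer $J\ge1$. A path has at most $n/J$ ones at ages above $J$. The age is predictable, so by (3), under every $\mathbf p$,

$$\mathbb E\sum_{t:\ \text{age}>J}\ \sum_a|\xi_t(a)|\le4\,\mathbb E\sum_{t:\ \text{age}>J}p_t(1)\le\frac{4n}J.$$

Approximate the first $J$ hazards on a grid of spacing $\alpha/n$. By (3) and (4), the rounds of age at most $J$ then contribute at most $4$ to the expectation in (2). At larger ages, use either a fixed hazard or an $\varepsilon$-cover of the logits. In the second case, both log-probabilities are within $\varepsilon$ of their approximations. Therefore

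$$\mathcal H_{\mathsf{res}}(\mathcal Q_{\mathcal F},\alpha)\le J\log\frac{2n}\alpha+4+\min\left\{\frac{4n}J,\ \mathcal E(\varepsilon)+\frac{4n\varepsilon^2}{J\alpha^2}\right\}.$$

For (a), take $J=\lceil\sqrt n\rceil$ and apply Theorem 1.

For (b), take $J=\lceil(n/\alpha^2)^{\beta/(2\beta+2)}\rceil$ and $\varepsilon=J^{-1/\beta}$. Then

$$\alpha\mathcal H_{\mathsf{res}}(\mathcal Q_{\mathcal F},\alpha)\le C\alpha^{1/(\beta+1)}\Big(A+\log\frac{2n}\alpha\Big)n^{\beta/(2\beta+2)},$$

and Theorem 1 applies again.

For (c), clip the hazards to $[\frac1{n+1},\frac n{n+1}]$. This lowers every log-likelihood by at most $1$, and puts the logits in $[-\log n,\log n]$. Counting nondecreasing sequences on a grid gives $\mathcal E(\varepsilon)\le C(\log^2n)/\varepsilon$. Now apply (b) with $\beta=1$.

**Lower bounds.** Let $\varepsilon=J^{-1/\beta}$. For $\omega\in\{\pm1\}^J$, give the hazard at age $j\le J$ the logit

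$$\frac{2j}J-\log J+\omega_j\varepsilon,$$

and let the hazard be $1$ at larger ages. This class has $2^J$ elements, all within $\varepsilon$ of a common center. So it satisfies the hypothesis of (b) with $A=1$. For $\beta=1$, its hazards are nondecreasing.

All gaps between ones are at most $J+1$. The path therefore reveals $N=\lfloor n/(J+1)\rfloor$ independent gaps $T_1,\dots,T_N$. The first $J$ hazards are of order $1/J$, so $\mathbb P(T_i\ge j)\ge c$ for $j\le J$.

Let $\bar\eta_j$ be the midpoint of the two possible hazards at age $j$. Given $\omega$, the statistic

$$\sum_{i\le N}\big(\mathbb 1\{T_i=j\}-\bar\eta_j\mathbb 1\{T_i\ge j\}\big)$$

has variance at most $CN/J$. Its mean has sign $\omega_j$ and magnitude at least $cN\varepsilon/J$. By Chebyshev's inequality, its sign recovers $\omega_j$ with error probability at most $CJ/(N\varepsilon^2)$.

This error is at most $1/4$ for $J=\lfloor c_\beta n^{\beta/(2\beta+2)}\rfloor$ with $c_\beta$ small enough. Take $\omega$ uniform. By (1), the independence of the $\omega_j$, and Fano's inequality,

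$$\mathcal R_n\ge I(\omega;\mathbf y)\ge\sum_{j\le J}I(\omega_j;\mathbf y)\ge cJ.$$

This proves the lower bounds in (b) and (c). ∎
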